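\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Sparse}{Sparse}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Multilevel Sketching of Sparse and Low-Rank Covariance Matrices with Optimal Tolerance to Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an $N\times N$ covariance matrix of rank $R$ with $K$ nonzero rows from noisy rank-one sketches. Bahmani and Romberg gave a polynomial-time method that uses $O(RK\log(\e N/K))$ sketches and whose error, uniformly over the model, is proportional to the root mean square noise. We show that for every fixed $\theta>0$, $O(RK+R^{\theta}K\log(\e N/K))$ sketches of the same form and expected energy suffice. The guarantee remains uniform, the running time polynomial, and the noise constant independent of $N$, $K$ and $R$. This count is within a factor $O(\min\{R,\log(\e N/K)\}^{\theta})$ of a lower bound. Moreover, an adversary who knows the design may corrupt any fixed fraction below $1/2$ of the sketches, or below $J/(J+1)$ if $J$ estimates may be returned. These thresholds are optimal.
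\end{abstract}

\section{Introduction}

We consider estimating the covariance matrix $\Sigma^\star$ of a zero-mean random vector $x\in\R^N$ from quadratic sketches. A sensor holding a vector $a_\ell$ averages $|\langle x_t,a_\ell\rangle|^2$ over the samples it sees, and so reports
\begin{equation}\label{eq:meas}
y[\ell]=a_\ell^\T\Sigma^\star a_\ell+z[\ell],\qquad \ell=1,\dots,L .
\end{equation}
If $\Sigma^\star$ has rank $R$ and $K$ nonzero rows, a mixture of the trace and $\ell_1$ norms recovers it from $O(K^2R\log N)$ generic sketches \cite{ccg}. An intractable search needs only $O(RK+K\log(\e N/K))$ Gaussian linear measurements \cite{oymak}. Bahmani and Romberg \cite{br} took $a_\ell=\Psi^\T w_\ell$, where $\Psi$ is an $M\times N$ restricted isometry and the $w_\ell$ are standard Gaussian; see \cite{iwen} for the rank-one case. They proved that $L\gtrsim RM$ sketches give error $O(\varepsilon/\sqrt L)$ in polynomial time, for all such $\Sigma^\star$ and all $\|z\|_2\le\varepsilon$. The resulting count $RK\log(\e N/K)$ was obtained again in \cite{fgjr}, and we know of no smaller published count for uniform, stable and efficient recovery from rank-one sketches. The sparse-graph scheme of \cite{lv} addresses exact recovery of a fixed matrix from general linear sketches.

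Gross errors in Gaussian rank-one sketches have been studied for targets that are not sparse. PhaseLift tolerates a small constant fraction of them \cite{hand}, and up to about $0.1185$ against an adversary \cite{hlx}. For rank $R$, a fraction $O(1/R)$ with random positions and signs is treated in \cite{lsc}. Any fraction below $1/2$ is allowed in \cite{sx}, for a corruption vector fixed before the design is drawn.

We strengthen the theorem of \cite{br} in two ways at once. First, we replace $RM$ by $RK+R^\theta M$. A compression to $m\ll M$ dimensions cannot preserve all sparse vectors, but if $m\gtrsim K$ it distorts only $O(M/m)$ directions on any one support. A small compression thus reveals the row space of the target up to a part of lower rank, and that part can be treated in a larger compression at the same cost. This is a worst-case, multilevel relative of randomized range finding \cite{hmt}.

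Second, we replace the root mean square of $z$ by any quantile of $|z|$ above the median, or by a lower quantile if a short list of estimates is acceptable. An error-correcting code cannot simply be applied to the sketches, because linear combinations of rank-one matrices are not rank-one. We instead combine the sketching vectors along an expander, following the pattern of Alon, Edmonds and Luby \cite{ael}. Our decoder adapts to noisy real quadratic forms the stitching of local lists developed for finite alphabets in \cite{gi,st,js}. It uses subspace enumeration \cite{abs} and a spectral bound of the type proved in \cite{bhsv,ahrs}. Expander codes over the reals appear in \cite{glr}.

\subsection{Data model}

Let $1\le R\le K\le N/2$. Let $\mathcal M$ be the set of symmetric $N\times N$ matrices with rank at most $R$ and at most $K$ nonzero rows; positive semidefiniteness is not needed. We call the noise $z$ \emph{$(\alpha,\tau)$-bounded} if $|z[\ell]|\le\tau$ for at least $\alpha L$ indices. These indices are unknown, and the other entries are unrestricted.

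As in \cite{br}, $\Psi\in\R^{M\times N}$ is any matrix with a small restricted isometry constant on $2K$-sparse vectors; we assume $\delta_{2K}\le1/400$. Gaussian matrices achieve this with $M\asymp K\log(\e N/K)$. Since $\delta_{256K}\le256\,\delta_{2K}$ \cite[Cor.~3.4]{nt},
\begin{equation}\label{eq:rip}
\tfrac12\|Q\|_F\le\|\Psi Q\|_F\le\tfrac32\|Q\|_F
\quad\text{if $Q$ has at most $256K$ nonzero rows.}
\end{equation}
The assumption also forces $M\gtrsim K\log(\e N/K)$ \cite[Cor.~10.8]{fr}. The letter $S$ always denotes a set of $2K$ coordinates, so there are at most $\e^{CM}$ choices of $S$.

We write $P_S$ for the coordinate projector, and $P_V,P_V^\perp$ for the projectors onto a subspace $V$ and its complement. The norms $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{1,2}$ are the spectral norm, the nuclear norm and the sum of the Euclidean norms of the rows. The rank-$r$ truncated SVD of $X$ is $[X]_r$, and $\tail_r(X)=\|X-[X]_r\|_F$. If the rows of $Q$ are sorted by decreasing norm and cut into blocks $Q_0,Q_1,\dots$ of $k$ rows, then
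\begin{equation}\label{eq:shell}
\textstyle\sum_{l\ge1}\|Q_l\|_F\le\|Q\|_{1,2}/\sqrt k .
\end{equation}
The same holds for blocks of $k$ singular values, with the nuclear norm on the right. We put $\|Q\|_\diamond=\|Q\|_F+\|Q\|_{1,2}/\sqrt{2K}$.

\subsection{Choosing the sketching vectors}

Fix a list size $J\ge1$, a margin $\gamma\in(0,1/2]$ and an exponent $\theta\in(0,1]$. Set $\alpha=\frac1{J+1}+\gamma$ and $\nu=1/1600$.

\emph{Levels.} The design has $H$ levels, with ranks $r_0\ge\dots\ge r_H=0$. We consider two choices, each with a budget $L_0$ and a noise factor $\Lambda$:
\begin{align*}
\text{Design A:}&& H&=\lceil1/\theta\rceil, & r_i&=\lceil R^{1-i/H}\rceil\ \ (i<H), & L_0&=RK+R^\theta M, & \Lambda&=1;\\
\text{Design B:}&& H&=2, & r_0&=R,\ \ r_1=1, & L_0&=RK+M, & \Lambda&=\e^{\theta\min\{R,M/K\}}.
\end{align*}
For $1\le i<H$ let $m_i=\lceil C_0(K+M/r_i)\rceil$ in Design A, and let $m_1=\lceil C_0(K+M/R)\rceil$ in Design B. Here $C_0$ is a large constant depending on $\theta$. Let $m_H=M$. In both designs,
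\begin{equation}\label{eq:budget}
r_{i-1}m_j\le C_\theta L_0\qquad(1\le j\le i\le H).
\end{equation}
For $i<H$ draw $\Omega_i\in\R^{m_i\times M}$ with independent $\mathrm{Normal}(0,1/m_i)$ entries, and let $\Omega_H=I$. Put $\Phi_i=\Omega_i\Psi$. For $u=1,\dots,n$ draw independent standard Gaussian vectors $g_{u,i},h_{u,i}\in\R^{m_i}$. Let $F_u\in\R^{M\times2H}$ have the columns $\Omega_i^\T g_{u,i}$ and $\Omega_i^\T h_{u,i}$, $1\le i\le H$. The small matrix $G_u=F_u^\T\Psi\Sigma^\star\Psi^\T F_u$ has among its entries
\begin{equation}\label{eq:bilinear}
G_u^{ij}=g_{u,i}^\T\Phi_iY_jh_{u,j},\qquad\text{where } Y_j=\Sigma^\star\Phi_j^\T .
\end{equation}

\emph{Mixing.} Fix an integer $p>\max\{(J+7)/\gamma,\,8/\nu\}$. Call unit vectors $\phi_1,\dots,\phi_m$ \emph{$\kappa$-spread} if, for every symmetric $Z$ and every $t\ge0$,
\begin{equation}\label{eq:spread}
|\phi_c^\T Z\phi_c|\le t\ \text{ for at least $m/p^2$ indices $c$}\quad\Longrightarrow\quad\|Z\|_F\le\kappa t .
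\end{equation}
By Lemma~\ref{lem:local} below, there are $\kappa$-spread families $\xi_1,\dots,\xi_d\in\R^{2H}$ and $\phi_1,\dots,\phi_b\in\R^d$, where $d\ge324p^{10}$ and $b$ are multiples of $p$. These families and $\kappa$ depend only on $J,\gamma,\theta$. We assume $L=nb$. For other $L$, build the design for $\gamma/2$ and ignore fewer than $b\le\gamma L/2$ sketches.

Take a $d$-regular bipartite Ramanujan multigraph with $n$ vertices on each side. These exist for every $n$ and can be constructed in polynomial time \cite{mss,cohen}. Its biadjacency matrix divided by $d$, denoted by $A$, is doubly stochastic and satisfies
\begin{equation}\label{eq:expander}
\|A-\tfrac1n\one\one^\T\|\le\lambda:=2/\sqrt d\le 1/(9p^5).
\end{equation}
At each left vertex $u$, assign $\xi_1,\dots,\xi_d$ to the incident edges. Give the edge $e=(u,v)$ the vector $f_e=\pm F_u\xi_e$, with an independent uniform sign. At each right vertex $v$, collect the incident $f_e$ as the columns of $B_v\in\R^{M\times d}$. The sketching vectors are
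\begin{equation}\label{eq:design}
a_{v,c}=\Psi^\T w_{v,c},\qquad w_{v,c}=B_v\phi_c,\qquad 1\le v\le n,\quad 1\le c\le b .
\end{equation}
Every $w_{v,c}$ satisfies $\E\,w_{v,c}w_{v,c}^\T=I$. Thus each sketching vector has the same second moments as in \cite{br}, and noise levels in the two schemes are directly comparable.

\subsection{Estimating the covariance}

The estimator is given $y$ and a tolerance $\tau>0$. Define
\[
\tau_1=2\kappa\tau,\quad \tau_2=2\kappa\tau_1,\quad \tau_3=\kappa(2\tau_1+\tau_2),\quad \tau_4=2\kappa(\tau_1+\tau_3),\quad \sigma=\tau_3+\tau_4 .
\]
It uses two subroutines.

\emph{Local decoding} takes a spread family $\phi_1,\dots,\phi_m$, data $x\in\R^m$ and a tolerance $t$. By exhaustive search, it finds $m/p$ unused indices and a symmetric $Z$ with $|x[c]-\phi_c^\T Z\phi_c|\le t$ on those indices. It records $Z$, marks the indices as used, and repeats while this is possible. The list is then padded with zero matrices to length $p$.

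The map $\Sparse(B)$ minimizes $\|\Psi Q-B\|_F+\|Q\|_{1,2}/(8\sqrt K)$ over $Q$, and keeps the $K$ largest rows of the minimizer.

\begin{enumerate}
\item \textbf{Error-correction stage.} A \emph{word} is a sequence $\wh G=(\wh G_u)_{u\le n}$ of symmetric $2H\times2H$ matrices.
\begin{enumerate}
\item At each right vertex $v$, locally decode $(y[v,c])_c$ with tolerance $\tau$. For $k\le p$ and $e\ni v$, let $x_k[e]$ be the diagonal entry indexed by $e$ in the $k$th matrix found. We call $(v,k)$ a \emph{slot}.

\item Do the following for each $k\le p$. At each left vertex $u$, locally decode $(x_k[e])_{e\ni u}$ with tolerance $\tau_1$, obtaining $G_{u,1},\dots,G_{u,p}$. For $l\le p$, form $A_l$ from $A$ by keeping only the edges $e=(u,v)$ with
\[
|x_k[e]-\xi_e^\T G_{u,l}\xi_e|\le\tau_1+\tau_2 .
\]
Let $W$ be spanned by the right singular vectors of $A_1,\dots,A_p$ with singular value at least $\sqrt{2\lambda}$. Take a grid that is a $\sqrt{2\lambda n}$-net of the ball of radius $\sqrt n$ in $W$. For each grid point $\zeta$, form the word $\wh G_u=G_{u,l(u)}$, where $l(u)$ maximizes $(A_l\zeta)[u]$.

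\item A word \emph{claims} the slot $(v,k)$ if $|x_k[e]-\xi_e^\T\wh G_u\xi_e|\le\tau_1+\tau_3$ on all but at most $d/p$ edges $e=(u,v)$ at $v$. Discard the words that claim fewer than $(\alpha p-3)n$ slots. Call two words \emph{far} if $\|\wh G_u-\wh G'_u\|_F>\tau_4$ for at least $\nu n/2$ vertices $u$. Keep a maximal family of pairwise far words among those remaining.
\end{enumerate}

\item \textbf{Multilevel estimation stage.} This stage is run on each word kept. Let $\rho_i=5r_{i-1}$, and let $\eta\le1/12$ be a constant, depending on $H$, that is fixed in the analysis. For $j=1,\dots,H$ we compute an estimate $\wh Y_j$ of $Y_j$.

Set $V_0=\{0\}$ if $j=1$, and $V_0=\range(\Phi_j\wh Y_{j-1})$ otherwise. Starting from $\wh Y=0$, make $\lceil\log_2(6+6\max_u\|\wh G_u\|_F/\sigma)\rceil$ passes of the following two steps.
\begin{enumerate}
\item Set $V=V_0$. For $i=j,\dots,H$, let $(\wh Q,\wh Z)$ minimize
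\begin{equation}\label{eq:program}
\frac1n\sum_{u=1}^n\Big|\wh G_u^{ij}-g_{u,i}^\T\big(\Phi_i(\wh Y+Q)+Z\big)h_{u,j}\Big|
+\frac{\eta}{\sqrt{\rho_i}}\|Z\|_*+9\eta\|Q\|_\diamond
\end{equation}
subject to $Q=QP_V$ and $Z=ZP_V^\perp$, and then add the row space of $[\wh Z]_{\rho_i}$ to $V$.

\item Using the minimizer for $i=H$, compute $\widetilde Y=\Sparse(\Psi(\wh Y+\wh Q)+\wh Z)$. Replace $\wh Y$ by $\widetilde YP_{V_0}+[\widetilde YP_{V_0}^\perp]_{2r_{j-1}}$.
\end{enumerate}
After the last pass set $\wh Y_j=[\wh Y]_R$. The estimate attached to the word is $\wh\Sigma=\Sparse(\wh Y_H^\T)$.
\end{enumerate}

\subsection{Noise magnitude}

If $\|z\|_2\le\varepsilon$, then $z$ is $(3/4,\,2\varepsilon/\sqrt L)$-bounded by Markov's inequality. Our noise model therefore contains that of \cite{br}.

For a statistical example, let each sensor average $T$ independent samples whose linear marginals have bounded kurtosis. Then $\E|z[\ell]|\lesssim\E[a_\ell^\T\Sigma^\star a_\ell]/\sqrt T\lesssim\trace(\Sigma^\star)/\sqrt T$. With probability $0.99$, all but $\gamma L$ of the errors are at most $\tau=C\trace(\Sigma^\star)/(\gamma\sqrt T)$. The noise then remains $(\frac12+\gamma,\tau)$-bounded after any $(\frac12-2\gamma)L$ reports are overwritten.

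\section{Analysis}

Our main theorem covers both designs. Running time is counted in real arithmetic, with singular value decompositions as a primitive.

\begin{thm}\label{thm:main}
There are constants $C_1,C_2$, depending only on $J,\gamma,\theta$, such that if $L\ge C_1L_0$, then the following holds with probability at least $1-2\e^{-M}$ over the design \eqref{eq:design}. For every $\Sigma^\star\in\mathcal M$, every $\tau>0$ and every $(\frac1{J+1}+\gamma,\tau)$-bounded $z$, the estimator returns at most $J$ matrices, one of which obeys
\[
\|\wh\Sigma-\Sigma^\star\|_F\le C_2\Lambda\tau .
\]
The running time is a fixed polynomial in $N$, $L$ and $\log(2+\|y\|_\infty/\tau)$, times a constant depending on $J,\gamma,\theta$.
\end{thm}

In particular, Design A with $J=1$ and $\gamma=1/4$ gives
\[
L\ge C_1(RK+R^\theta M),\quad\|z\|_2\le\varepsilon\quad\Longrightarrow\quad\|\wh\Sigma-\Sigma^\star\|_F\le 2C_2\,\varepsilon/\sqrt L,
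\]
which \cite{br} obtains for $L\gtrsim RM$. Design B removes the factor $R^\theta$ at the price of $\Lambda$, which is at most $(\e N/K)^{O(\theta)}$ when $M\asymp K\log(\e N/K)$. Since a single event serves all $\Sigma^\star$ and $z$, both may depend on the sketching vectors.

Each stage is described by one lemma. Call a word \emph{accurate} for $\Sigma^\star$ if $\|\wh G_u-G_u\|_F\le\sigma$ for all $u$ outside a set $\mathcal O$ of size at most $\nu n$.

\begin{lem}\label{lem:one}
The first stage forms a number of words bounded in terms of $J,\gamma,\theta$, and keeps at most $J$ of them. If $z$ is $(\alpha,\tau)$-bounded, one of the words kept is accurate for $\Sigma^\star$.
\end{lem}

\begin{lem}\label{lem:two}
If $n\ge C_\theta L_0$, then with probability at least $1-2\e^{-M}$, for every $\Sigma^\star\in\mathcal M$, every $\sigma>0$ and every accurate word, the second stage returns $\wh\Sigma$ with $\|\wh\Sigma-\Sigma^\star\|_F\le C_\theta\Lambda\sigma$.
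\end{lem}

As $L/n$ and $\sigma/\tau$ are constants, these lemmas give the list size and the error bound in Theorem~\ref{thm:main}. Local decoding concerns problems of constant size. Applying \eqref{eq:spread} twice gives $\max_u\|\wh G_u\|_F=O(\|y\|_\infty+\tau)$, which bounds the number of passes. The convex programs have polynomial size. It suffices to solve them to additive accuracy $\sigma$, because the proofs only compare the value attained with the value at one feasible point. This gives the running time, and it remains to prove the two lemmas.

\subsection{The error-correction stage}

We need one fact about local decoding and one about subgraphs of expanders.

\begin{lem}\label{lem:local}
(i) If $m\ge Ck^2p^4$, there is a $Ckp^4$-spread family of $m$ vectors in $\R^k$.

(ii) Suppose that a symmetric $Z^\star$ satisfies $|x[c]-\phi_c^\T Z^\star\phi_c|\le t$ for $\beta m$ indices of a $\kappa$-spread family. Then at least $\beta p-2$ of the $p$ matrices returned by local decoding are within $2\kappa t$ of $Z^\star$ in Frobenius norm.
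\end{lem}

\begin{proof}
(i) Let $\phi$ be uniform on $[-1,1]^k$. The variance of $\phi^\T Z\phi$ is at least $\frac4{45}\|Z\|_F^2$. The Carbery--Wright inequality \cite{cw} states that $\Pr\{|q(\phi)|\le t(\E q^2)^{1/2}\}\le C\sqrt t$ for nonzero quadratic $q$. Hence, for a small constant $c_0$, each set $\{\phi:|\phi^\T Z\phi|<c_0p^{-4}\|Z\|_F\}$ has probability at most $1/(3p^2)$.

These sets are slabs in the variable $\phi\phi^\T$, so they have VC dimension $O(k^2)$. For $m$ independent samples, the expected largest deviation of empirical frequency from probability is $O(k/\sqrt m)\le1/(3p^2)$ \cite[Sec.~8.3]{hdp}. Some sample therefore has fewer than $m/p^2$ points in every slab. Normalize its points, whose squared norms are at most $k$.

(ii) Call the $\beta m$ indices good. Fewer than $m/p$ good indices remain unused, since otherwise the search would continue with $Z^\star$. By \eqref{eq:spread}, a recorded matrix farther than $2\kappa t$ from $Z^\star$ uses fewer than $m/p^2$ good indices, so all such matrices use at most $m/p$. Every other recorded matrix uses at most $m/p$ of the remaining good indices, of which there are at least $(\beta-2/p)m$.
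\end{proof}

\begin{lem}\label{lem:rank}
If $0\le A'\le A$ entrywise, then $A'$ has at most $1/\lambda$ singular values that are at least $\sqrt{2\lambda}$.
\end{lem}

\begin{proof}
Suppose there are $D\ge1$ of them. Let $X,X'\in\R^{n\times D}$ hold the left and right singular vectors, with rows $x_u,x'_v$. Put $U_u=x_ux_u^\T/\|x_u\|_2$, with $U_u=0$ for a zero row, and define $U'_v$ likewise. By Cauchy--Schwarz,
\[
2\lambda D^2\le\Big(\sum_{u,v}A_{uv}|\langle x_u,x'_v\rangle|\Big)^2
\le\Big(\sum_{u,v}A_{uv}\|x_u\|_2\|x'_v\|_2\Big)\Big(\sum_{u,v}A_{uv}\langle U_u,U'_v\rangle\Big).
\]
The first factor is at most $D$, since $\|A\|=1$. We have $\sum_u\|U_u\|_F^2=D$. Also $\sum_uU_u=X^\T\bar X$, where $\bar X$ is $X$ with its nonzero rows normalized, so $\|\sum_uU_u\|_F\le\sqrt n$. The same bounds hold for the $U'_v$. By \eqref{eq:expander}, the second factor is at most $1+\lambda D$. Thus $\lambda D\le1$.
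\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Lemma~\ref{lem:rank} gives $\dim W\le p/\lambda$, so the grids have constant size. We will use the following consequence of \eqref{eq:expander} and Chebyshev's inequality.
\begin{quote}
$(\ast)$ If a set of vertices on one side has density at least $\beta$, then all but $\lambda^2p^2n$ vertices on the other side send at least $(\beta-1/p)d$ edges into it.
\end{quote}

\emph{A nearly correct word is formed.} The noiseless sketches at $v$ are the values at $\phi_1,\dots,\phi_b$ of the quadratic form $B_v^\T\Psi\Sigma^\star\Psi^\T B_v$. Its diagonal entry at $e=(u,v)$ is $\xi_e^\T G_u\xi_e$. Call a slot $(v,k)$ \emph{correct} if $|x_k[e]-\xi_e^\T G_u\xi_e|\le\tau_1$ for all edges at $v$. Summing Lemma~\ref{lem:local}(ii) over $v$ shows that at least $(\alpha p-2)n$ slots are correct. Hence for some $k$ the set $\mathcal B=\{v:(v,k)\text{ is correct}\}$ has density at least $\alpha-2/p\ge5/p$. Fix this $k$.

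By $(\ast)$, all but $\lambda^2p^2n$ left vertices $u$ send at least $4d/p$ edges into $\mathcal B$. For such $u$, Lemma~\ref{lem:local}(ii) provides $l$ with $\|G_{u,l}-G_u\|_F\le\tau_2$. All edges from $u$ into $\mathcal B$ are kept in $A_l$, so $(A_l\one_{\mathcal B})[u]\ge4/p$. Conversely, for any $u$ and $l$, every kept edge from $u$ into $\mathcal B$ satisfies $|\xi_e^\T(G_{u,l}-G_u)\xi_e|\le2\tau_1+\tau_2$. So \eqref{eq:spread} gives
\begin{equation}\label{eq:sound}
(A_l\one_{\mathcal B})[u]\ge1/p\quad\Longrightarrow\quad\|G_{u,l}-G_u\|_F\le\tau_3 .
\end{equation}
Let $\zeta$ be the grid point nearest to $P_W\one_{\mathcal B}$. Since $\|A_l\|\le1$ and $\|A_lP_W^\perp\|\le\sqrt{2\lambda}$, we have $\|A_l(\zeta-\one_{\mathcal B})\|_2^2\le8\lambda n$ for every $l$. Outside a set of $8\lambda p^3n$ vertices, all $p$ scores $(A_l\zeta)[u]$ are therefore within $1/p$ of $(A_l\one_{\mathcal B})[u]$. If $u$ avoids both exceptional sets, then $(A_{l(u)}\one_{\mathcal B})[u]\ge2/p$. By \eqref{eq:sound}, the word $G^\circ$ formed from $\zeta$ is within $\tau_3$ of $G_u$ at all but $9\lambda p^3n\le n/p^2$ vertices.

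\emph{This word is not discarded.} The exceptional vertices meet at most $nd/p^2$ edges, so at most $n/p$ right vertices meet more than $d/p$ of these edges. At every other right vertex, $G^\circ$ claims all correct slots. It thus claims at least $(\alpha p-3)n$ slots. By maximality, some word that is kept is not far from $G^\circ$. That word is within $\tau_3+\tau_4=\sigma$ of $G_u$ at all but $(\nu/2+1/p^2)n\le\nu n$ vertices, so it is accurate.

\emph{At most $J$ words are kept.} Let $\wh G,\wh G'$ be far, and let $\mathcal D$ be the set of vertices where they differ by more than $\tau_4$. Say that $e=(u,v)$ \emph{separates} them if $|\xi_e^\T(\wh G_u-\wh G'_u)\xi_e|>2(\tau_1+\tau_3)$. By \eqref{eq:spread}, at most $nd/p^2$ edges leaving $\mathcal D$ fail to separate. At most $n/p$ right vertices meet more than $d/p$ of these edges. By $(\ast)$, at most $n/p$ right vertices have fewer than $(\nu/2-1/p)d$ edges into $\mathcal D$.

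Every other right vertex meets at least $(\nu/2-2/p)d>2d/p$ separating edges, so none of its slots is claimed by both words. Two far words thus share at most $2n$ slots. If $J+1$ words were kept, inclusion--exclusion would give
\[
pn\ge(J+1)(\alpha p-3)n-J(J+1)n=pn+(J+1)(\gamma p-3-J)n,
\]
contrary to the choice of $p$.
\end{proof}

\subsection{The multilevel estimation stage}

We state two probabilistic lemmas, whose proofs close the section. The first bounds the number of directions that a level can distort.

\begin{lem}\label{lem:levels}
With probability at least $1-\e^{-M}$, the following hold for every $S$ and every level $i$.

(a) We have $P_S=\Gamma\Phi_iP_S+\Pi$, where $\|\Gamma\|\le11\sqrt\Lambda$ and $\rank\Pi\le r_i$.

(b) Except for $i=1$ in Design B, we have $\Phi_iP_S=\Phi^\flat+\Phi^\sharp$, where
\[
\|\Phi^\flat\|\le3,\qquad\range\Phi^\flat\subseteq\range(\Phi_iP_S),\qquad\rank\Phi^\sharp\le r_i,\qquad\|\Phi^\sharp\|_F\le3\sqrt{r_i}.
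\]
\end{lem}

The second concerns the data term of \eqref{eq:program}. Fix $j\le i$. Call a subspace of $\R^{m_j}$ \emph{admissible} if it lies in a sum $V'+V''$ with
\[
V'\subseteq\range(\Phi_jP_{S'})\ \text{ for some }S',\qquad\dim V'\le2R,\qquad\dim V''\le7Hr_{j-1}.
\]
An \emph{atom} is an $m_i\times m_j$ matrix of Frobenius norm at most one that either has rank at most $\rho_i$, or has an admissible row space and a column space inside some $\range(\Phi_iP_S)$. Let $\|\cdot\|_\A$ be the norm whose unit ball is the closed convex hull of the atoms. The singular value version of \eqref{eq:shell} gives
\begin{equation}\label{eq:gauge}
\|X\|_F\le\|X\|_\A\le\|X\|_F+\|X\|_*/\sqrt{\rho_i}.
\end{equation}
Write $\mu_u(X)=g_{u,i}^\T Xh_{u,j}$.

\begin{lem}\label{lem:process}
If $n\ge C_\theta\eta^{-2}L_0$, then with probability at least $1-\e^{-M}$, for all $j\le i$, all $X$ and all sets $\mathcal O$ of size at most $\nu n$,
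\[
\frac1n\sum_u|\mu_u(X)|\le2\|X\|_\A,\qquad
\frac1n\sum_{u\notin\mathcal O}|\mu_u(X)|-\frac1n\sum_{u\in\mathcal O}|\mu_u(X)|\ge\tfrac12\|X\|_F-\eta\|X\|_\A .
\]
\end{lem}

Assume that both conclusions hold, and fix $\Sigma^\star\in\mathcal M$ and an accurate word. The rest of the argument is deterministic.

Throughout the passes for level $j$, the iterate $\wh Y$ has at most $K$ nonzero rows and $\rank(\wh YP_{V_0}^\perp)\le2r_{j-1}$. The residual $Y=Y_j-\wh Y$ thus has at most $2K$ nonzero rows. Moreover, the sum of its row space and the current $V$ is admissible. To see this, take $V'=V_0+\range(\Phi_j\Sigma^\star)$, noting that $\wh Y_{j-1}$ has rank at most $R$ and at most $K$ nonzero rows. The iterate contributes at most $2r_{j-1}$ further dimensions, and the enlargements of $V$ within a pass contribute at most $5Hr_{j-1}$.

\begin{lem}\label{lem:step}
Suppose that $\tail_{4r_{i-1}}(YP_V^\perp)\le\omega$ when \eqref{eq:program} is solved, and let $V_+$ be the enlarged subspace. Then
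\[
\max\big\{\|\Phi_i\wh Q+\wh Z-\Phi_iY\|_F,\ \|\Phi_iYP_{V_+}^\perp\|_F\big\}\le300\,(\sigma+\omega+\eta\|YP_V\|_F).
\]
\end{lem}

\begin{proof}
Write $\rho=\rho_i$, and decompose $\Phi_iY=\Phi_iQ^\star+Z^\star+E$ with $Q^\star=YP_V$ and $Z^\star=[\Phi_iYP_V^\perp]_\rho$. The pair $(Q^\star,Z^\star)$ is feasible. Put
\[
\Delta_Q=\wh Q-Q^\star,\qquad\Delta_Z=\wh Z-Z^\star,\qquad\Delta=\Phi_i\Delta_Q+\Delta_Z,\qquad q=\|\Delta_Q\|_\diamond .
\]
Since $\Delta_Z=\Delta P_V^\perp$, we have $\|\Delta_Z\|_F\le\|\Delta\|_F$. We claim that
\begin{equation}\label{eq:claim}
\|E\|_\A\le3\omega,\qquad\|\Delta\|_\A\le\|\Delta\|_F+\|\Delta_Z\|_*/\sqrt\rho+9q .
\end{equation}
If $i=1$, then $V=\{0\}$ and $\rank Y\le3R$. In that case $E=0$ and $\Delta_Q=0$, and \eqref{eq:claim} follows from \eqref{eq:gauge}.

If $i>1$, Lemma~\ref{lem:levels}(b) is available. Applying it to $YP_V^\perp-[YP_V^\perp]_{4r_{i-1}}$ shows that $\Phi_iYP_V^\perp$ is within $3\omega$ of a matrix of rank at most $4r_{i-1}+r_i\le\rho$. So $\|E\|_F\le3\omega$. The column and row spaces of $E$ lie in those of $\Phi_iYP_V^\perp$, so $E$ is $\|E\|_F$ times an atom. This proves the first bound.

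For the second, use \eqref{eq:shell} to cut $\Delta_Q$ into blocks $Q_l$ of $2K$ rows with $\sum_l\|Q_l\|_F\le q$. Split $\Phi_i$ on the support of each block, and let $X=\sum_l\Phi_l^\flat Q_l$. Each block has its row space in $V$, so $\|X\|_F\le\|X\|_\A\le3q$. The matrix $\Delta-X=\Delta_Z+\sum_l\Phi_l^\sharp Q_l$ has Frobenius norm at most $\|\Delta\|_F+3q$ and nuclear norm at most $\|\Delta_Z\|_*+3\sqrt\rho\,q$. Applying \eqref{eq:gauge} to it completes the proof of \eqref{eq:claim}.

For $u\notin\mathcal O$, the $u$th residual in \eqref{eq:program} at $(Q^\star,Z^\star)$ has magnitude at most $\sigma+|\mu_u(E)|$. Use $|s-t|-|s|\ge|t|-2|s|$ outside $\mathcal O$, and $|s-t|-|s|\ge-|t|$ on $\mathcal O$. By Lemma~\ref{lem:process}, moving to $(\wh Q,\wh Z)$ increases the data term by at least
\[
\tfrac12\|\Delta\|_F-\eta\|\Delta\|_\A-2\sigma-12\omega .
\]
Mirsky's inequality for singular values gives $\|\wh Z\|_*\ge\sum_k|s_k(Z^\star)-s_k(\Delta_Z)|\ge\|Z^\star\|_*+\|\Delta_Z\|_*-2\sqrt\rho\,\|\Delta_Z\|_F$. So the penalty decreases by at most
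\[
2\eta\|\Delta\|_F-\eta\|\Delta_Z\|_*/\sqrt\rho+9\eta\,(2\|Q^\star\|_\diamond-q).
\]
By optimality, the increase is at most the decrease. When \eqref{eq:claim} is inserted, the terms in $q$ and $\|\Delta_Z\|_*$ cancel. As $\eta\le1/12$ and $\|Q^\star\|_\diamond\le2\|YP_V\|_F$, we obtain
\[
\|\Delta\|_F\le8\sigma+48\omega+144\eta\|YP_V\|_F .
\]
The first matrix in the statement is $\Delta-E$. The second is $(\wh Z-\Delta_Z+E)P_{V_+}^\perp$, and $\|\wh ZP_{V_+}^\perp\|_F\le\tail_\rho(\wh Z)\le\|\Delta_Z\|_F$. Both therefore have norm at most $2\|\Delta\|_F+3\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
\emph{The sparse step.} If $X$ has at most $K$ nonzero rows, then
\begin{equation}\label{eq:sparse}
\|\Sparse(B)-X\|_F\le16\,\|B-\Psi X\|_F .
\end{equation}
Indeed, let $X+\Delta$ be the minimizer, and put $t=\|\Psi\Delta\|_F+\|\Delta\|_{1,2}/(8\sqrt K)$. Comparison with $X$ gives $t\le2\|B-\Psi X\|_F+\frac14\|\Delta\|_F$. Using \eqref{eq:rip} and \eqref{eq:shell} with blocks of $256K$ rows gives $\|\Delta\|_F\le2t$. Hence $\|\Delta\|_F\le8\|B-\Psi X\|_F$, and keeping the $K$ largest rows at most doubles the error.

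\emph{One level.} Let $\omega_j=\tail_{2r_{j-1}}(Y_jP_{V_0}^\perp)$. At the start of every pass, the hypothesis of Lemma~\ref{lem:step} holds for $i=j$ with $\omega=\omega_j$. If it holds at a step $i<H$ with some $\omega$, then Lemma~\ref{lem:levels}(a) yields
\begin{equation}\label{eq:next}
\tail_{r_i}(YP_{V_+}^\perp)\le11\sqrt\Lambda\,\|\Phi_iYP_{V_+}^\perp\|_F\le3300\sqrt\Lambda\,(\sigma+\omega+\eta\|YP_V\|_F).
\end{equation}
This is the hypothesis for step $i+1$. In Design A we have $\Lambda=1$. In Design B, \eqref{eq:next} is used only for $i=j=1$, where $\omega=0$ and $V=\{0\}$, so $\sqrt\Lambda$ multiplies only $\sigma$.

At step $H$, Lemma~\ref{lem:step} bounds the distance from $\Psi(\wh Y+\wh Q)+\wh Z$ to $\Psi Y_j$, and \eqref{eq:sparse} then bounds $\|\widetilde Y-Y_j\|_F$. The new iterate is within $\tail_{2r_{j-1}}(\widetilde YP_{V_0}^\perp)\le\omega_j+\|\widetilde Y-Y_j\|_F$ of $\widetilde Y$. Altogether, for an absolute constant $C_*\ge1$, the residual after the pass satisfies
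\[
\|Y_{\rm new}\|_F\le C_*^H\big(\sqrt\Lambda\,\sigma+\omega_j+\eta\|Y\|_F\big).
\]
Fix $\eta=C_*^{-H}/12$, so that the coefficient of $\|Y\|_F$ is below $1/2$.

The initial residual is $Y_j$. For $i=H$ we have $\|\Psi Y_j\|_\A=\|\Psi Y_j\|_F$, so Lemma~\ref{lem:process} and \eqref{eq:rip} give $\|Y_j\|_F\le6(\sigma+\max_u\|\wh G_u\|_F)$. The prescribed number of passes reduces the contribution of this term to at most $\sigma$. Truncation to rank $R$ at most doubles the error. Thus
\begin{equation}\label{eq:level}
\varepsilon_j:=\|\wh Y_j-Y_j\|_F\le C_\theta(\sqrt\Lambda\,\sigma+\omega_j).
\end{equation}

\emph{From one level to the next.} We have $\omega_1=0$. For $j>1$, apply Lemma~\ref{lem:levels}(a) at level $j-1$ to a set containing the support of $\Sigma^\star$. By symmetry, $\Sigma^\star=\Gamma Y_{j-1}^\T+\Pi\Sigma^\star$. Since $(\Phi_j\wh Y_{j-1})^\T P_{V_0}^\perp=0$,
\[
Y_jP_{V_0}^\perp=\Gamma\big(\Phi_j(Y_{j-1}-\wh Y_{j-1})\big)^\T P_{V_0}^\perp+\Pi Y_jP_{V_0}^\perp .
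\]
Split $\Phi_j$ on the row support of $Y_{j-1}-\wh Y_{j-1}$ by Lemma~\ref{lem:levels}(b). The terms containing $\Pi$ and $\Phi^\sharp$ have total rank at most $2r_{j-1}$. Hence $\omega_j\le33\sqrt\Lambda\,\varepsilon_{j-1}$.

Either $\Lambda=1$ or $H=2$, so \eqref{eq:level} gives $\varepsilon_H\le C_\theta\Lambda\sigma$. Finally $Y_H^\T=\Psi\Sigma^\star$, and \eqref{eq:sparse} gives $\|\wh\Sigma-\Sigma^\star\|_F\le16\varepsilon_H$.
\end{proof}

\subsection{The probabilistic estimates}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
For $i=H$, both claims follow from \eqref{eq:rip}. Let $i<H$ and fix $S$. The restriction $\Omega$ of $\Omega_i$ to $\range(\Psi P_S)$ is an $m_i\times2K$ Gaussian matrix with entries of variance $1/m_i$. We may assume $m_i\ge32K$.

In Design A, consider the maximum and the minimum of $\|\Omega U\|_F$ over matrices $U$ with $r_i$ orthonormal columns. The expected extreme singular values of $\Omega$ lie within $\sqrt{2K/m_i}\le1/4$ of one \cite[Sec.~9.3]{fr}. So both quantities have means in $[\frac34\sqrt{r_i},\frac54\sqrt{r_i}]$. Both are $1$-Lipschitz in $\Omega$ for the Frobenius norm. By Gaussian concentration, they lie in $[\frac12\sqrt{r_i},\frac32\sqrt{r_i}]$ except with probability $2\e^{-r_im_i/32}\le2\e^{-C_0M/32}$.

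On this event, $\|[\Omega]_{r_i}\|_F\le\frac32\sqrt{r_i}$ and consequently $\|\Omega-[\Omega]_{r_i}\|\le\frac32$. Composing these two parts with $\Psi P_S$ proves (b). Likewise, all but the $r_i$ smallest singular values of $\Omega$ are at least $1/2$. Let $\Gamma_0$ be the pseudoinverse of $\Omega$ after those $r_i$ are set to zero. Then $\Gamma=(\Psi P_S)^\dagger\Gamma_0$ proves (a), with $\|\Gamma\|\le4$.

In Design B, the tail bound for Gaussian pseudoinverses \cite[Prop.~A.3]{hmt} gives $\Pr\{\|\Omega^\dagger\|\ge2\e t\}\le t^{-m_1/2}$ for $t\ge1$. Take $t=\sqrt\Lambda$. Since $m_1\log\Lambda\ge C_0\theta M$, this probability is at most $\e^{-C_0\theta M/4}$. Outside this event, (a) holds with $\Gamma=(\Psi P_S)^\dagger\Omega^\dagger$ and $\Pi=0$.

For large $C_0$, a union bound over the levels and the at most $\e^{CM}$ sets $S$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:process}]
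Condition on the $\Omega_i$ and fix $j\le i$. The $k_1\times k_2$ matrices of rank at most $r$ and unit Frobenius norm have a $\frac14$-net of size at most $36^{r(k_1+k_2+1)}$ \cite[Lem.~3.1]{cp}. A difference of two such matrices splits into two orthogonal parts of rank at most $r$. Hence the supremum of the modulus of a linear functional is at most twice its maximum on the net.

An atom of the second kind splits as $XP_{V'}+XP_{V'}^\perp$. Given $S$ and $S'$, the first part is a matrix of rank at most $2R$ between fixed spaces of dimension at most $2K$. The second has rank at most $7Hr_{j-1}$, between fixed spaces of dimensions at most $2K$ and $m_j$. Take the union of the nets for these classes and for the atoms of the first kind. By \eqref{eq:budget}, we get a set $\mathcal N$ of unit-norm matrices with $\log|\mathcal N|\le C_\theta L_0$ and
\[
\sup_{\|X\|_\A\le1}|\langle B,X\rangle|\le4\max_{X\in\mathcal N}|\langle B,X\rangle|\qquad\text{for every }B .
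\]

Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and set
\[
\Xi=\sup_{\|X\|_\A\le1/\eta}\Big|\sum_u\big(\varphi(\mu_u(X))-\E\varphi(\mu_u(X))\big)\Big| .
\]
For $\|X\|_F\le1$ and $|s|\le\frac12$, we have $\E\e^{s\mu_u(X)}=\det(I-s^2X^\T X)^{-1/2}\le\e^{s^2}$. Symmetrization and the contraction principle \cite[Lem.~6.3, Thm.~4.12]{lt} each cost a factor of two in the exponent. With independent signs $\epsilon_u$ and $0<t\le\eta/32$, they give
\[
\E\e^{t\Xi}\le\E\exp\Big(\frac{16t}{\eta}\max_{X\in\mathcal N}\Big|\sum_u\epsilon_u\mu_u(X)\Big|\Big)\le2|\mathcal N|\,\e^{256t^2n/\eta^2}.
\]
Taking $t=\eta^2/10240$ shows that $\Pr\{\Xi>n/20\}\le2|\mathcal N|\e^{-tn/40}$. By the assumption on $n$, with probability at least $1-\e^{-M}$ we have $\Xi\le n/20$ for all pairs $(i,j)$ and both of the functions
\[
\varphi_1(s)=|s|,\qquad\varphi_2(s)=|s|-2(|s|-20)_+ .
\]
Since $\E\mu_u(X)^2=\|X\|_F^2$, the bound for $\varphi_1$ proves the first inequality.

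For the second, normalize $X$ so that $\|X\|_F+\eta\|X\|_\A=1$. Jensen's inequality gives $\E|\mu_u(X)|=\sqrt{2/\pi}\,\E\|Xh_{u,j}\|_2\ge\frac2\pi\|X\|_F$. Also $2(|s|-20)_+\le s^2/40$. Hence $\E\varphi_2(\mu_u(X))\ge\frac2\pi\|X\|_F-\frac1{40}$. For all $s$, we have $|s|\ge\varphi_2(s)$ and $-|s|\ge\varphi_2(s)-40$. The left side of the second inequality is therefore at least
\[
\tfrac2\pi\|X\|_F-\tfrac1{40}-\tfrac1{20}-40\nu=\tfrac2\pi\|X\|_F-\tfrac1{10}\big(\|X\|_F+\eta\|X\|_\A\big)\ge\tfrac12\|X\|_F-\eta\|X\|_\A .\qedhere
\]
\end{proof}

\section{Lower Bounds}

The following limits hold regardless of running time, even for positive semidefinite targets. Their proofs are standard splitting and packing arguments.

\begin{thm}\label{thm:lower}
Let $a_1,\dots,a_L\in\R^N$ be arbitrary.

(i) If only $\lfloor L/(J+1)\rfloor$ sketches are guaranteed to be exact, then no estimator returning $J$ matrices has bounded error on $\mathcal M$.

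(ii) Suppose that $\sum_\ell\|a_\ell\|_2^2\le c_1LN$. Suppose also that, for every $\tau>0$, some estimator returning one matrix has error at most $c_2\tau$ for all $\Sigma^\star\in\mathcal M$ and $\|z\|_\infty\le\tau$. Then
\[
L\ge\max\Big\{\frac{RK}2,\ \frac{K\log(N/(8K))}{2\log(\e+2\e c_1c_2)}\Big\}.
\]
\end{thm}

\begin{proof}
(i) Take $J+1$ disjoint groups of $\lfloor L/(J+1)\rfloor$ indices and a nonzero positive semidefinite $\Sigma_0\in\mathcal M$. On group $k$, report the sketches of $kt\Sigma_0$. All $J+1$ matrices are consistent with the data. Any list of size $J$ misses one of them by at least $t\|\Sigma_0\|_F/2$, and $t$ is arbitrary.

(ii) Let $\mathcal L(\Sigma)=(a_\ell^\T\Sigma a_\ell)_\ell$. Applying the estimator to the midpoint of two sketch vectors shows that $\|\Sigma-\Sigma'\|_F\le c_2\|\mathcal L(\Sigma-\Sigma')\|_\infty$ for any two targets. In particular, $\mathcal L$ is injective on the manifold of positive semidefinite rank-$R$ matrices with a fixed support of size $K$. Invariance of domain gives $L\ge RK-\binom R2\ge RK/2$.

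For the other bound we may assume $N>8K$. At least $N/2$ coordinates $k$ satisfy $\sum_\ell a_\ell[k]^2\le2c_1L$. Among these coordinates there are at least $(N/(8K))^{K/2}$ subsets of size $K$ whose pairwise intersections have size below $K/2$ \cite[Lem.~10.12]{fr}. By averaging over signs, each subset supports a vector $x$ with entries $\pm K^{-1/2}$ and $\|\mathcal L(xx^\T)\|_1\le2c_1L$.

The matrices $xx^\T$ are at mutual distance more than one, so the nonnegative integer vectors $\lfloor c_2\mathcal L(xx^\T)\rfloor$ are distinct. Their entries sum to at most $2c_1c_2L$, and there are at most $(\e+2\e c_1c_2)^L$ such vectors. Comparing the two counts proves the claim.
\end{proof}

Part (i) shows that the threshold $1/(J+1)$ in Theorem~\ref{thm:main} is exact for every $J$. Both our design and that of \cite{br} have $\E\|a_\ell\|_2^2=\|\Psi\|_F^2\le2N$. At this energy, part (ii) shows that a dimension-free noise constant requires $L\gtrsim RK+K\log(\e N/K)$.

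When $M\asymp K\log(\e N/K)$, Design A exceeds this bound by a factor $O(\min\{R,\log(\e N/K)\}^\theta)$. It matches the bound whenever $R^{1-\theta}\ge\log(\e N/K)$, a regime in which it saves the entire logarithmic factor of \cite{br}. Design B has the order of the lower bound for all parameters, but its noise factor $\Lambda$ is not constant. We do not know whether a polynomial-time method can remove both $R^\theta$ and $\Lambda$. The constants in Theorem~\ref{thm:main} are very large, and we make no claim that the estimator is practical as it stands.

\end{document}
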